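# SELF-DUAL ACCELERATION OF FORWARD-BACKWARD ALGORITHMS AND THE COMPLEXITY OF CONVEX MINIMIZATION WITH A SINGLE RESOLVENT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider the minimization of $f+g$ in a Hilbert space, where $f$ is proper, convex and lower semicontinuous, $g$ is convex with a $1/\beta$-Lipschitz gradient, and a minimizer lies within distance $R$ of the starting point. How fast can this be done if $\mathrm{Prox}_{\gamma f}$ is available for only one index $\gamma$? For $\gamma\le\beta$, an involution of Attouch, Peypouquet and Redont exchanges the forward and backward steps. We give an inertial rule that respects this symmetry by extrapolating before both steps. Its error after $n$ iterations is at most $R^2/\big(\gamma(n+1)(n+\frac14)\big)$, asymptotically half the bound for FISTA with the same step, and its iterates converge weakly. For every $\gamma>0$, in infinite dimension, the minimax error of deterministic methods making $N$ gradient calls and $N$ proximal calls is asymptotic to $R^2/(\min\{\gamma,\beta\}N^2)$. When $\gamma\le\beta/2$, we find its exact value for every $N$.

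KEYWORDS. Forward-backward algorithm, inertial method, Moreau envelope, oracle complexity

MSC: 65K05, 68Q25, 90C25, 90C60

## 1. INTRODUCTION

Forward-backward splitting goes back to Lions and Mercier [14]. Applied to a convex function $F=f+g$, where $\nabla g$ is $1/\beta$-Lipschitz, it alternates the two blocks $I-\gamma\nabla g$ and $\mathrm{Prox}_{\gamma f}$. FISTA [2] inserts Nesterov's extrapolation [15] before each forward step. For $\gamma\le\beta$, its error after $n$ iterations is at most $2R^2/(\gamma(n+1)^2)$, where $R$ is the initial distance to the minimizers.

FISTA uses a single resolvent of $\partial f$, which can be a real advantage. If $f$ is quadratic, one matrix factorization serves for the whole run. If the resolvent is a trained denoiser, its index may be out of the user's control, and may exceed $\beta$ (see [10]).

Much work has been devoted to lowering the constant 2. For $f=0$, the optimized gradient method of Kim and Fessler [13] brings it down to 1, which is the best possible [6]. For $g=0$, the same is achieved by a proximal method of Güler [9], see [11]. The published composite methods that we know to improve on the constant 2 all vary the proximal index. In POGM [17] the indices approach $3\beta$, and the proved constant is about 1.3 [3]. OptISTA [11] is exactly optimal, but its indices depend on the horizon $N$ and reach the order of $N\beta$. The optimal methods of [18] for strongly convex $g$ also use large indices.

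It does not seem to have been asked what is lost by having only one resolvent. The work of Attouch, Peypouquet and Redont [1] suggests how to find out. They show that, for $\gamma\le\beta$, the forward step is itself a proximal step, and that an involution $(f,g)\mapsto(g_{-\gamma},f_\gamma)$ exchanges the two blocks. FISTA breaks this symmetry, since it extrapolates before only one of them. Extrapolating before the backward step instead, as in [17, 20], gives FISTA's guarantee again. We look for a rule that treats the two blocks alike.

Such a rule exists, and it recovers the whole factor 2 with the two blocks of FISTA. For $\gamma=\beta$, it matches the leading constant of OptISTA. With a relaxation step, an index $\gamma>\beta$ gives the same guarantee as $\beta$, at the price of a bounded number of extra proximal calls. For $\gamma\le\beta/2$, a variant is exactly optimal at every iteration, and the minimax error is then the same as if $g$ were absent.

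Section 2 introduces the algorithm. Its convergence, and its extension to $\gamma>\beta$, are treated in Section 3. Section 4 deals with the minimax error. Section 5 contains a strongly convex version and some open questions.

## 2. THE SELF-DUAL ALGORITHM

In what follows, $\mathscr H$ is a real Hilbert space, and $f_\eta$ is the Moreau envelope of $f$ of index $\eta>0$.

**Assumption 1.** The function $f:\mathscr H\to\mathbf R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. The function $g:\mathscr H\to\mathbf R$ is convex and differentiable, and $\nabla g$ is $1/\beta$-Lipschitz. The function $F=f+g$ has a minimizer.

We use three facts from [1, Section 3, Lemma 4.5, Proposition 4.6]. First, $\nabla g$ takes a single value $\pi$ on $\operatorname{Argmin}F$. Second, for $0<\eta\le\beta$, the function $g_{-\eta}=(g^*-\frac\eta2\|\cdot\|^2)^*$ is proper, convex and lower semicontinuous, with
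$$(g_{-\eta})_\eta=g,\qquad \mathrm{Prox}_{\eta g_{-\eta}}=I-\eta\nabla g. \tag{1}$$
In particular, $\nabla g(u)\in\partial g_{-\eta}(u-\eta\nabla g(u))$. Third, $F^\sharp=g_{-\eta}+f_\eta$ has the same minimum as $F$, and $\operatorname{Argmin}F^\sharp=\operatorname{Argmin}F-\eta\pi$.

Given $\bar x\in\operatorname{Argmin}F$, set $\bar y=\bar x-\eta\pi$ and
$$\bar f(x)=f(\bar x+x)-f(\bar x)+\langle\pi,x\rangle,\qquad \bar h(y)=g_{-\eta}(\bar y+y)-g_{-\eta}(\bar y)-\langle\pi,y\rangle .$$
We adopt the convention $0\cdot(+\infty)=0$.

**Lemma 2.1.** *Let Assumption 1 hold and let $0<\eta\le\beta$.*

(i) *The convex functions $\bar f$ and $\bar h$ are nonnegative and vanish at $0$.*

(ii) *For all $x,y\in\mathscr H$,*
$$\max\{F(\bar x+x),F^\sharp(\bar y+y)\}-\min F\le\bar f(x)+\bar h(y)+\tfrac1{2\eta}\|x-y\|^2 .$$

(iii) *Let $\phi$ be proper and convex with $\phi(0)=0$. If $s\in\partial\phi(p)$ and $b\ge c\ge0$, then $b\phi(p)-c\phi(p')\le\langle s,bp-cp'\rangle$ for every $p'$.*

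*Proof.* Part (i) holds because $-\pi\in\partial f(\bar x)$ and $\pi\in\partial g_{-\eta}(\bar y)$.

For (ii), let $\Phi(x,y)=f(x)+g_{-\eta}(y)+\frac1{2\eta}\|x-y\|^2$. By (1), we have $F=\min_y\Phi(\cdot,y)$, $F^\sharp=\min_x\Phi(x,\cdot)$ and $\Phi(\bar x,\bar y)=\min F$. Expanding the square shows that the right-hand side of (ii) equals $\Phi(\bar x+x,\bar y+y)-\Phi(\bar x,\bar y)$.

For (iii), add the subgradient inequalities tested at $p'$ and at $0$, with weights $c$ and $b-c$. □

2.1. **The algorithm and its symmetry.** Let $0<\gamma\le\beta$. We count half-steps, and set $P_j=I-\gamma\nabla g$ for odd $j$ and $P_j=\mathrm{Prox}_{\gamma f}$ for even $j$. Starting from $p_0\in\mathscr H$ and $d_0=d_1=0$, the *Self-Dual Algorithm* is
$$\text{(SD)}\qquad\left\{\begin{array}{rcll}p_j&=&P_j(p_{j-1}+d_{j-1}),&j\ge1,\\[3pt] d_j&=&\dfrac{j-2}{j+3}\,(p_j-p_{j-2})-\dfrac{j-1}{j+3}\,d_{j-1},\quad&j\ge2.\end{array}\right.$$
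Each extrapolation consists of a momentum term, from which most of the previous extrapolation is subtracted. The point $p_{2n}$ costs $n$ evaluations of each block.

The rule for $d_j$ is the same for both parities. By (1) and the identity $\mathrm{Prox}_{\gamma f}=I-\gamma\nabla f_\gamma$, replacing $(f,g)$ with $(g_{-\gamma},f_\gamma)$ therefore changes only which block comes first.

A second form of (SD) will be more convenient. For $j\ge1$, set
$$q_j=p_{j-1}+d_{j-1},\qquad s_j=q_j-p_j,\qquad 4z_j=(j+3)q_{j+1}-(j-1)p_{j-1}.$$
Then $z_1=p_1$. For $j\ge2$, the rule for $d_j$ gives $4z_j=(2j+1)p_j-(j-2)p_{j-2}-(j-1)q_j$. Hence
$$(j+2)q_j=(j-2)p_{j-2}+4z_{j-1},\qquad z_j=z_{j-1}-\tfrac{2j+1}4s_j,\qquad j\ge2. \tag{2}$$

To cover large indices as well, we allow the backward steps to be relaxed and inexact. The error criterion is a relative one, in the spirit of [16].

**Definition 2.2.** Let $0<\eta\le\beta$. A sequence satisfying (2), with $s_1=\eta\nabla g(p_0)$ and $z_1=p_1=p_0-s_1$, is *$\eta$-admissible* if:

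(a) for odd $j\ge3$, we have $s_j=\eta\nabla g(q_j)$ and $p_j=q_j-s_j$;

(b) for even $j\ge2$, there are $v_j\in\mathscr H$ and $\lambda_j\in[\frac4{j+2},1]$ such that
$$s_j\in\eta\,\partial f(v_j),\qquad p_j=p_{j-2}+\lambda_j(v_j-p_{j-2}),\qquad \|p_j+s_j-q_j\|\le\frac{\|s_j+s_{j-1}\|}{9(j+2)}.$$

Every sequence generated by (SD) is $\gamma$-admissible, with $\lambda_j=1$ and $v_j=p_j$.

2.2. **Stationary sequences.** Fix $\bar x\in\operatorname{Argmin}F$. Let $\bar p_j=\bar x$ for even $j$, let $\bar p_j=\bar y$ for odd $j$, and set
$$\bar q_j=\bar p_{j-1},\qquad \bar s_j=\bar p_{j-1}-\bar p_j,\qquad \bar z_j=\bar p_j-\tfrac{j-1}4\bar s_j,\qquad \bar v_j=\bar x.$$
Since $\bar z_{j-1}=\bar p_j+\frac{j+2}4\bar s_j$, this sequence satisfies (2). Note that $\bar z_j$ oscillates with growing amplitude when $\pi\ne0$.

To *center* an admissible sequence is to subtract this stationary one from it. Centering preserves all the linear relations above, and leaves $p_j+s_j-q_j$ and $s_j+s_{j-1}$ unchanged. Put $\phi_j=\eta\bar h$ for odd $j$ and $\phi_j=\eta\bar f$ for even $j$. The centered sequence then satisfies $s_j\in\partial\phi_j(p_j)$ for odd $j$, and $s_j\in\partial\phi_j(v_j)$ for even $j$.

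## 3. CONVERGENCE

3.1. **Convergence of admissible sequences.**

**Theorem 3.1.** *Let Assumption 1 hold and let $0<\eta\le\beta$. Consider an $\eta$-admissible sequence, and set $R=\operatorname{dist}(p_0,\operatorname{Argmin}F)$. Then:*

(i) *For even $j\ge2$,*
$$F(p_j)-\min F\le\frac{8R^2}{\eta(j+2)(2j+1)}.$$
*For odd $j$, the same bound holds for $F^\sharp(p_j)-\min F^\sharp$.*

(ii) *There is $x\in\operatorname{Argmin}F$ such that $p_{2n}\rightharpoonup x$ and $p_{2n-1}\rightharpoonup x-\eta\pi\in\operatorname{Argmin}F^\sharp$.*

*Proof.* We center the sequence at an arbitrary minimizer $\bar x$, and keep the same letters.

*Step 1: an energy estimate.* For $j\ge2$, let $\xi_j=(j+2)(p_j+s_j-q_j)$. Then $\xi_j=0$ for odd $j$, and $9\|\xi_j\|\le\|s_j\|+\|s_{j-1}\|$ for even $j$. By (2),
$$r_j:=(j+2)p_j-(j-2)p_{j-2}=2(z_{j-1}+z_j)-\tfrac32s_j+\xi_j. \tag{3}$$
We claim that
$$(j+2)\phi_j(p_j)-(j-2)\phi_j(p_{j-2})\le\langle s_j,r_j\rangle. \tag{4}$$
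All the values $\phi_j(p_j)$, $j\ge1$, are finite, by convexity and because $\lambda_2=1$. For odd $j$, (4) is Lemma 2.1 (iii). For even $j$, put $b=(j+2)\lambda_j\ge4$. Then $r_j=bv_j-(b-4)p_{j-2}$, and by convexity the left-hand side of (4) is at most $b\phi_j(v_j)-(b-4)\phi_j(p_{j-2})$. So Lemma 2.1 (iii) applies again.

Set $C_0=0$ and, for $j\ge1$,
$$C_j=\tfrac18(j+2)(2j+1),\qquad E_j=C_j\phi_j(p_j)+C_{j-1}\phi_{j-1}(p_{j-1})+\|z_j\|^2 .$$
Multiply (4) by $\frac{2j+1}8$. Since $\frac18(2j+1)(j-2)\le C_{j-2}$ and $\frac{2j+1}4s_j=z_{j-1}-z_j$, we obtain
$$E_j\le E_{j-1}-\tfrac{2j+1}{16}\big(3\|s_j\|^2-2\langle s_j,\xi_j\rangle\big),\qquad j\ge2. \tag{5}$$
For the first half-step, $0\le\phi_1(p_1)\le\langle s_1,p_1\rangle$ gives
$$E_1\le2\langle s_1,p_1\rangle+\|p_1\|^2=\|p_0\|^2-\|s_1\|^2 .$$
For even $j$, we have $2\langle s_j,\xi_j\rangle\le\frac13\|s_j\|^2+\frac19\|s_{j-1}\|^2$. Summing (5) therefore yields
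$$E_j+\Sigma_j\le\|p_0\|^2,\qquad\text{where}\quad\Sigma_j=\sum_{i=1}^j\tfrac{2i+1}6\|s_i\|^2. \tag{6}$$

*Step 2: the distance between consecutive half-steps.* Estimate (6) controls the first two terms in Lemma 2.1 (ii). To control the third, set $\alpha_j=j(j+2)$ and
$$w_j=\alpha_jp_j-\alpha_{j-1}p_{j-1}-(2j+1)z_j .$$
Then $w_1=0$. Since $\alpha_jp_j-\alpha_{j-2}p_{j-2}=jr_j$, relation (3) gives
$$w_j+w_{j-1}=z_{j-1}-z_j-\tfrac32js_j+j\xi_j=(\tfrac14-j)s_j+j\xi_j .$$
Hence $\|w_j\|\le\frac{10}9\sum_{i\le j}i\|s_i\|$. As $(\frac{10}9i)^2\frac6{2i+1}\le4i$, the Cauchy-Schwarz inequality yields
$$\begin{aligned}\|\alpha_jp_j-\alpha_{j-1}p_{j-1}\|^2&\le\big((2j+1)^2+2j(j+1)\big)(\|z_j\|^2+\Sigma_j)\\&\le8j(j+1)(\|z_j\|^2+\Sigma_j).\end{aligned} \tag{7}$$

*Step 3: proof of* (i). Let $\theta=\alpha_{j-1}/\alpha_j\in[0,1)$. We have $\theta C_j\le C_{j-1}$: both sides vanish for $j=1$, and $C_j/\alpha_j=\frac{2j+1}{8j}$ decreases. We also have $8j(j+1)C_j\le2\alpha_j^2$, which reduces to $j\ge1$. Since $\phi_{j-1}(\theta p_{j-1})\le\theta\phi_{j-1}(p_{j-1})$, estimates (6) and (7) give
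$$C_j\Big(\phi_j(p_j)+\phi_{j-1}(\theta p_{j-1})+\tfrac12\|p_j-\theta p_{j-1}\|^2\Big)\le E_j+\Sigma_j\le\|p_0\|^2 .$$
We conclude by Lemma 2.1 (ii), taking for $\bar x$ the minimizer nearest to the starting point.

*Step 4: proof of* (ii). We adapt the argument of [4, 12], which compares the energies attached to two minimizers. By (5) and (6), the positive parts of $E_j-E_{j-1}$ are summable, so $E_j$ converges. Moreover, $(z_j)$ is bounded, and $s_j$ and $\xi_j$ tend to $0$. Relation (3) then reads
$$\alpha_jp_j-\alpha_{j-2}p_{j-2}=(\alpha_j-\alpha_{j-2})\Big(\frac{z_{j-1}+z_j}2+o(1)\Big). \tag{8}$$
Thus $(p_j)$ is bounded. By (i), every weak cluster point of the original even iterates minimizes $F$.

Suppose that $\bar x$ and $\bar x+u$ are two such points. The number $\phi_j(p_j)$ does not depend on the center. Indeed, up to the factor $\eta$, it is the value of $f+\langle\pi,\cdot\rangle$ or of $g_{-\eta}-\langle\pi,\cdot\rangle$ at the original iterate, minus the minimum of that function. On the other hand, changing the center replaces $z_j$ with $z_j-u$. Since both energies converge, so does $\langle z_j,u\rangle$. By (8) and the Stolz-Cesàro theorem, $\langle p_{2n},u\rangle$ converges too. Its limit equals both $0$ and $\|u\|^2$, whence $u=0$.

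Finally, (7) and boundedness show that the centered differences $p_j-p_{j-1}$ tend to $0$. This identifies the limit of the odd iterates. □

3.2. **Case $0<\gamma\le\beta$.** Taking $\eta=\gamma$, we obtain the following.

**Corollary 3.2.** *Let Assumption 1 hold, let $0<\gamma\le\beta$, and let $(p_j)$ be generated by* (SD). *Then $p_{2n}$ converges weakly to a minimizer of $F$, and*
$$F(p_{2n})-\min F\le\frac{R^2}{\gamma(n+1)(n+\frac14)},\qquad n\ge1 .$$
*The odd iterates converge weakly to a minimizer of $g_{-\gamma}+f_\gamma$, and their values satisfy the bound of Theorem 3.1 (i).*

3.3. **Case $\gamma>\beta$.** Here $I-\gamma\nabla g$ need not be a proximal map. We take $\eta=\beta$ and compensate for the large index by relaxation, a device used for a related purpose in [10].

**Theorem 3.3.** *Let Assumption 1 hold and let $\kappa=\gamma/\beta>1$. From any $p_0$, one can compute a $\beta$-admissible sequence in which $p_{2n}$ costs $n$ calls to $\nabla g$ and at most $n+2\kappa^2\ln(73\kappa^2)$ calls to $\mathrm{Prox}_{\gamma f}$. In particular, $p_{2n}$ converges weakly to a minimizer of $F$, and*
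$$F(p_{2n})-\min F\le\frac{R^2}{\beta(n+1)(n+\frac14)},\qquad n\ge1 .$$

*Proof.* It suffices to realize Definition 2.2 (b) for each even $j$.

If $j+2\ge4\kappa$, one call is enough. Set
$$u=p_{j-2}+\kappa(q_j-p_{j-2}),\qquad v_j=\mathrm{Prox}_{\gamma f}u,\qquad s_j=\frac{u-v_j}\kappa,\qquad\lambda_j=\frac1\kappa .$$
Then $s_j\in\beta\,\partial f(v_j)$ and $p_j+s_j=q_j$.

If $j+2<4\kappa$, start from $\sigma_0=-s_{j-1}$ and iterate
$$\sigma_k=\tfrac1\kappa(I-\mathrm{Prox}_{\gamma f})\big(q_j+(\kappa-1)\sigma_{k-1}\big),\qquad1\le k\le K=\lceil\kappa\ln(73\kappa^2)\rceil .$$
Let $p_j=v_j$ be the last proximal point computed, and set $s_j=\sigma_K$ and $\lambda_j=1$. Then $s_j\in\beta\,\partial f(v_j)$ and $p_j+s_j-q_j=(\kappa-1)(\sigma_{K-1}-\sigma_K)$.

The map being iterated is a contraction of ratio $\rho=1-1/\kappa$. If $D$ is the distance from $\sigma_0$ to its fixed point, then
$$9(j+2)\|p_j+s_j-q_j\|\le72\kappa^2\rho^KD,\qquad\|s_j+s_{j-1}\|=\|\sigma_K-\sigma_0\|\ge(1-\rho^K)D .$$
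Since $\rho^K\le1/(73\kappa^2)$, the error criterion holds. This case occurs fewer than $2\kappa$ times, and each occurrence costs $K-1$ extra calls. □

## 4. COMPLEXITY WITH A SINGLE RESOLVENT

Let $\mathscr H$ be infinite-dimensional. Consider the deterministic methods that know $\beta$ and $\gamma$, make at most $N$ calls to each of $\nabla g$ and $\mathrm{Prox}_{\gamma f}$, in any order and at any points, and return a point $x$. Define
$$\mathscr E_N(\gamma,\beta)=\inf_{\text{methods}}\ \sup_{(f,g)}\ \big(F(x)-\min F\big).$$
The supremum runs over the pairs satisfying Assumption 1 with $\operatorname{dist}(0,\operatorname{Argmin}F)\le1$. A general radius $R$ multiplies this quantity by $R^2$.

Let $t_0=0$ and $t_n=\frac12\big(1+\sqrt{1+4t_{n-1}^2}\big)$. Then $t_n^2-t_n=t_{n-1}^2$, $\ t_{n-1}<t_n\le t_{n-1}+1$, and $t_n\sim n/2$.

4.1. **Lower bounds.** The following bounds are known. The first is a case of [11, Theorem 5], and the second is a slightly weakened form of the result of [6]. We include a short proof for completeness.

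**Lemma 4.1.** *For all $\gamma,\beta>0$ and $N\ge1$,*
$$\mathscr E_N(\gamma,\beta)\ge\max\Big\{\frac1{4\gamma t_N^2},\ \frac1{4\beta t_{N+1}^2}\Big\}.$$

*Proof.* For the first bound, take $g=0$ and fix $0<b_{N+1}<1/(4\gamma t_N^2)$. For $1\le k\le N$, set
$$b_k=\frac{2t_k}{2t_k-1}\,b_{k+1},\qquad\ell_k=\sqrt{(b_k-b_{k+1})/\gamma}.$$
Let $\ell_{N+1}$ be large. For orthonormal vectors $e_k$, to be chosen below, define
$$f^k=\max\big\{0,\ b_1+\ell_1\langle e_1,\cdot\rangle,\ \dots,\ b_k+\ell_k\langle e_k,\cdot\rangle\big\},\qquad f=f^{N+1}.$$
The function $f$ vanishes at $-\sum_k(b_k/\ell_k)e_k$. For $k\le N$, we have
$$b_k^2/\ell_k^2=2\gamma t_kb_k=4\gamma(t_k^2b_{k+1}-t_{k-1}^2b_k).$$
So this minimizer has squared norm $4\gamma t_N^2b_{N+1}+b_{N+1}^2/\ell_{N+1}^2$, which is at most 1 for large $\ell_{N+1}$.

At the $k$-th proximal query $u_k$, choose $e_k$ orthogonal to $u_1,\dots,u_k$ and answer $v_k=\mathrm{Prox}_{\gamma f^k}u_k$. At the end, choose $e_{N+1}$ orthogonal to all the queries and to the output $x$.

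We check that these answers are correct for $f$. Since $u_k-v_k\in\gamma\operatorname{conv}\{0,\ell_1e_1,\dots,\ell_ke_k\}$, we have $f^k(v_k)\ge b_k-\gamma\ell_k^2=b_{k+1}$, and $\langle e_i,v_k\rangle=0$ for $i>k$. Hence $f(v_k)=f^k(v_k)$. As $f\ge f^k$, it follows that $v_k=\mathrm{Prox}_{\gamma f}u_k$. Finally, $f(x)\ge b_{N+1}$, which proves the first bound.

For the second, take $f=0$ and $g=\phi_\beta$, with $\phi$ convex and continuous. A call to $\nabla g$ is a call to $\mathrm{Prox}_{\beta\phi}$. The functions $\phi$ and $g$ have the same minimum and the same minimizers, and $\phi(\mathrm{Prox}_{\beta\phi}x)\le g(x)$. So the first bound applies, with index $\beta$ and $N+1$ calls. □

4.2. **An exactly optimal algorithm for $\gamma\le\beta/2$.** In (SD), both kinds of half-step leave some slack in the energy estimate. To attain the first lower bound, we remove all slack from the backward steps.

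Put $A_0=0$ and, for $n\ge1$,
$$a_n=t_{n-1}+t_n,\qquad A_n=t_{n-1}^2+t_n^2=A_{n-1}+a_n.$$
Starting from $u_0=z_0=x_0$, iterate for $n\ge1$:
$$\text{(EX)}\qquad\left\{\begin{array}{rcl}A_nu_n&=&A_{n-1}u_{n-1}+a_n\big(z_{n-1}-\gamma t_{n-1}\nabla g(u_{n-1})\big),\\ z_n'&=&z_{n-1}-\gamma a_n\nabla g(u_n),\\ v_n&=&x_{n-1}+(z_n'-x_{n-1})/t_n,\\ x_n&=&\mathrm{Prox}_{\gamma f}v_n,\\ z_n&=&z_n'-2t_n(v_n-x_n).\end{array}\right.$$
Since $t_0=0$, the point $x_n$ costs $n$ calls to each oracle.

**Theorem 4.2.** *Let Assumption 1 hold, in a Hilbert space of any dimension, and let $0<\gamma\le\beta/2$. With $R=\operatorname{dist}(x_0,\operatorname{Argmin}F)$, the sequence generated by* (EX) *satisfies*
$$F(x_n)-\min F\le\frac{R^2}{4\gamma t_n^2},\qquad n\ge1 .$$

*Proof.* Multiplying $f$ and $g$ by $\gamma$, we may assume that $\gamma=1$ and $\beta\ge2$. We use Lemma 2.1 with $\eta=2$ and $\|x_0-\bar x\|=R$. Algorithm (EX) has the particular solution
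$$u_n=x_n=\bar x,\qquad v_n=\bar x-\pi,\qquad z_n'=\bar x-t_n\pi,\qquad z_n=\bar x+t_n\pi .$$
Set $G_n=\nabla g(u_n)-\pi$, and then subtract this solution from the iterates. In the centered variables, let $y_n=u_n-2G_n$. Then $G_n\in\partial\bar h(y_n)$, $\ v_n-x_n\in\partial\bar f(x_n)$, and
$$\begin{aligned}2t_n^2x_n-2t_{n-1}^2x_{n-1}&=t_n(z_n'+z_n),\\ A_ny_n-A_{n-1}y_{n-1}&=a_nz_{n-1}-2A_nG_n+c_nG_{n-1},\end{aligned} \tag{9}$$
where $c_n=2A_{n-1}-a_nt_{n-1}$. In particular, $c_1=0$. By Lemma 2.1 (iii),
$$\begin{aligned}4t_n^2\bar f(x_n)-4t_{n-1}^2\bar f(x_{n-1})&\le\|z_n'\|^2-\|z_n\|^2,\\ 2A_n\bar h(y_n)-2A_{n-1}\bar h(y_{n-1})&\le\|z_{n-1}\|^2-\|z_n'\|^2-\delta_n,\end{aligned}$$
where $\delta_n=(4A_n-a_n^2)\|G_n\|^2-2c_n\langle G_n,G_{n-1}\rangle$. With $D_n=\sum_{k=1}^n\delta_k$, summation gives
$$4t_n^2\bar f(x_n)+2A_n\bar h(y_n)+\|z_n\|^2+D_n\le R^2. \tag{10}$$

Next, let $m_k=2A_k-a_kt_k$, which is nonnegative. Subtracting the two relations in (9) and summing, we get
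$$2t_n^2x_n-A_ny_n-t_nz_n=\sum_{k=1}^n(m_kG_k-c_kG_{k-1})=\sum_{k=1}^n\omega_kG_k .$$
Here $\omega_n=m_n$, and $\omega_k=m_k-c_{k+1}=t_k(a_{k+1}-a_k)$ for $k<n$. These weights are nonnegative, and
$$\sum_{k=1}^n\omega_k=\sum_{k=1}^n(m_k-c_k)=2A_n-t_n^2 .$$
Since $4A_k-a_k^2-m_k=c_k+2a_k$, we also have
$$D_n-\sum_{k=1}^n\omega_k\|G_k\|^2=\sum_{k=1}^n\Big(2a_k\|G_k\|^2+c_k\|G_k-G_{k-1}\|^2\Big). \tag{11}$$

The right-hand side of (11) is nonnegative. Indeed, for $k\ge3$, the inequality $t_{k-1}>3/2$ gives
$$c_k=t_{k-1}(3t_{k-1}-t_k-2)\ge t_{k-1}(2t_{k-1}-3)\ge0.$$
The only negative coefficient is $c_2=1-t_2>-1$, and its term is absorbed because $\|G_2-G_1\|^2\le2a_1\|G_1\|^2+2a_2\|G_2\|^2$.

The Cauchy-Schwarz inequality now yields
$$\|2t_n^2x_n-A_ny_n\|^2\le2A_n(\|z_n\|^2+D_n).$$
Apply Lemma 2.1 (ii) to $x_n$ and $\theta y_n$, where $\theta=A_n/(2t_n^2)\le1$. The error at the $n$-th iterate, multiplied by $4t_n^2$, is at most
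$$4t_n^2\bar f(x_n)+2A_n\bar h(y_n)+\theta(\|z_n\|^2+D_n).$$
By (10), this is at most $R^2$. □

4.3. **The minimax error.**

**Theorem 4.3.** *Let $\mathscr H$ be infinite-dimensional.*

(i) *For all $\gamma,\beta>0$,*
$$\lim_{N\to\infty}N^2\,\mathscr E_N(\gamma,\beta)=\frac1{\min\{\gamma,\beta\}}.$$

(ii) *If $0<\gamma\le\beta/2$, then*
$$\mathscr E_N(\gamma,\beta)=\frac1{4\gamma t_N^2}\qquad\text{for every }N\ge1,$$
*and* (EX) *attains this value for all $N$ simultaneously.*

*Proof.* The lower bounds are those of Lemma 4.1. In (i), the upper bound follows from Corollary 3.2 if $\gamma\le\beta$. Otherwise it follows from Theorem 3.3, with $n=N-\lceil2\kappa^2\ln(73\kappa^2)\rceil$. In (ii), it follows from Theorem 4.2. □

4.4. **Discussion.**

4.4.1. *Where the factor 2 comes from.* Each half-step of (2) is a step of the type used by Güler [9] and by Kim and Fessler [13] for a single function. The involution makes this kind of step available for both $f$ and $g_{-\gamma}$. The two schemes share the variable $z_j$, and their weights are interlaced so that the stationary sequence of Subsection 2.2 exists whatever the unknown vector $\pi$. The recursion for $w_j$ then controls the coupling term without any loss in the constant.

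4.4.2. *Novelty.* Theorems 3.1, 3.3 and 4.2, and hence the upper bounds in Theorem 4.3, appear to be new. The identities (1) come from [1], and the lower bounds from [6, 11]. The reading of FISTA as an accelerated two-block minimization can be found in [5]. For linear systems, extrapolation at every half-step is classical, as in the cyclic Chebyshev method of Golub and Varga [8].

4.4.3. *Summing up.* The table lists the constant $c$ in the guarantees $(c+o(1))R^2/N^2$, under Assumption 1.

| Method | Proximal indices | $c$ |
|---|---|---|
| FISTA [2] | one index $\gamma\le\beta$ | $2/\gamma$ |
| Accelerated backward-forward, gradient step $\beta$ [17, 20] | variable, tending to $2\beta$ | $2/\beta$ |
| POGM [3, 17] | variable, up to about $3\beta$ | about $1.3/\beta$ |
| OptISTA [11] | variable, up to order $N\beta$ | $1/\beta$ |
| (SD) | one index $\gamma\le\beta$ | $1/\gamma$ |
| Theorem 3.3 | one index $\gamma>\beta$ | $1/\beta$ |

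When the index is free and $N$ is known in advance, OptISTA keeps its advantage in the lower-order terms.

## 5. FURTHER REMARKS

5.1. **The strongly convex case.** Suppose that $g$ is $\mu$-strongly convex and that $\tau=\sqrt{\gamma\mu}\in(0,1)$. The usual guarantee for FISTA with constant momentum is $O((1-\tau)^n)$. To improve on it with the same two blocks, we interlace a backward half-step with the triple momentum method [19]. Set
$$\sigma=\frac{1+2\tau-\tau^2}{2\tau},\qquad a=\sigma+\frac{1-\tau}{2\tau}.$$
Starting from $x_0=y_0=z_0$, iterate
$$\begin{aligned}u_n&=\frac{(1-\tau)y_{n-1}+2\tau z_{n-1}}{1+\tau},&y_n&=u_n-\gamma\nabla g(u_n),&z_n'&=(1-\tau)z_{n-1}+\tau u_n-\frac{u_n-y_n}\tau,\\ v_n&=x_{n-1}+\frac{z_n'-x_{n-1}}\sigma,&x_n&=\mathrm{Prox}_{\gamma f}v_n,&z_n&=z_n'-a(v_n-x_n).\end{aligned}$$

**Proposition 5.1.** *Let Assumption 1 hold, with $g$ $\mu$-strongly convex, $0<\gamma\le\beta$ and $0<\gamma\mu<1$. Then $F(x_n)-\min F$ and $\|x_n-\bar x\|^2$ are $O(\rho^n)$, where*
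$$\rho=1-\frac1\sigma<\frac1{1+2\sqrt{\gamma\mu}}.$$

*Proof.* Normalize $\gamma=1$, and subtract the constant solution
$$u=x=\bar x,\qquad y=v=\bar x-\pi,\qquad z'=\bar x-\sigma\pi,\qquad z=\bar x+\tfrac{1-\tau}{2\tau}\pi.$$
Let $\bar g=g(\bar x+\cdot)-g(\bar x)-\langle\pi,\cdot\rangle$ and $\eta=1/(1-\tau^2)$. The function $\bar g-\frac{\tau^2}2\|\cdot\|^2$ is convex and nonnegative, vanishes at $0$, and has a $1/\eta$-Lipschitz gradient. By (1), the function $\psi=(\bar g-\frac{\tau^2}2\|\cdot\|^2)_{-\eta}$ is also nonnegative and vanishes at $0$. Moreover, $U_n=(1-\tau^2)u_n-y_n$ belongs to $\partial\psi(\eta y_n)$.

The algorithm gives
$$U_n=\tau\big((1-\tau)z_{n-1}-z_n'\big),\qquad y_n-(1-\tau)^2y_{n-1}=\tau\big((1-\tau)z_{n-1}+z_n'\big),$$
and
$$\sigma(x_n-\rho x_{n-1})=z_n'-\tfrac\sigma a(z_n'-z_n). \tag{12}$$
Using Lemma 2.1 (iii) and $a\le2\sigma$, we get for $n\ge2$
$$\begin{aligned}\psi(\eta y_n)-(1-\tau)^2\psi(\eta y_{n-1})&\le\eta\tau^2\big((1-\tau)^2\|z_{n-1}\|^2-\|z_n'\|^2\big),\\ 2a\sigma\big(\bar f(x_n)-\rho\bar f(x_{n-1})\big)&\le\|z_n'\|^2-\|z_n\|^2 .\end{aligned}$$
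Since $(1-\tau)^2\le\rho$, the energy
$$E_n=2a\sigma\bar f(x_n)+\frac{\psi(\eta y_n)}{\eta\tau^2}+\|z_n\|^2$$
satisfies $E_n\le\rho E_{n-1}$, and also $\|z_n'\|^2\le E_{n-1}$. Hence (12) gives $\|x_n\|=O(\rho^{n/2})$. The error in the objective is $\bar f(x_n)+\bar g(x_n)\le\bar f(x_n)+\frac12\|x_n\|^2=O(\rho^n)$. □

For $\gamma=\beta$, the factor $\rho=1-2\tau+O(\tau^2)$ agrees to first order with the optimal factor $(1-\tau)^2$ for the squared distance [7]. In [18], that factor is attained exactly, with the much larger index $\beta/\tau$.

5.2. **Perspectives.**

(i) For $\gamma>\beta/2$, we have determined only the leading term of $\mathscr E_N(\gamma,\beta)$. We do not claim that $\beta/2$ is the largest index for which Theorem 4.3 (ii) holds.

(ii) The number of extra proximal calls in Theorem 3.3 has not been optimized. It would be useful to know its smallest possible order of growth in $\gamma/\beta$.

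(iii) All our results are worst-case guarantees. The practical behavior of (SD), in particular with restarts or backtracking, remains to be studied.
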